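# The worst-case price of self-triggering for perturbed linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered sensor watches the plant at all times. A self-triggered mechanism must fix each sampling instant in advance. We determine, up to an absolute constant, what this restriction can cost under bounded disturbances. We consider discrete-time linear plants with full state measurements and an input that may vary between samples. Controllers are compared by their worst-case peak gain, in arbitrary norms, and their worst-case average sampling interval.

For every $\theta\in(0,1)$, any event-triggered controller with gain $\gamma$ and interval $T$ can be converted into a dynamic self-triggered mechanism with gain at most $\frac{1+\theta}{1-\theta}\gamma$ and interval at least $\theta T$. Twice as many samples and three times the gain therefore always suffice. The factor is optimal to within a factor of ten over all plants and norms. At equal sampling rates no plant-independent factor exists. For stabilizable plants, the disturbance bound need not be known: a dynamic mechanism achieves exponential input-to-state stability with arbitrarily small further loss. The upper bound extends to nonlinear plants with stabilizable linearization in the limit of small disturbances, and it fails for nonlinear plants in general. The constructions prove existence and are not claimed to be computationally efficient.

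## I. Introduction

Event-triggered control (ETC) and self-triggered control (STC) both reduce communication in networked control systems by adapting the sampling instants to the state [1]. In ETC, a sensor monitors the plant and transmits when a condition is met. In STC, the next sampling instant is computed at the current one. The sensor can then sleep, and the transmission can be scheduled in advance. Without disturbances, an exact model predicts every event, so nothing is lost by not monitoring. With disturbances, the self-triggered mechanism has to guard against events that may never occur.

Many robust STC designs are available. Some guarantee input-to-state stability (ISS) or a finite $\mathcal L_2$ gain [2], [3]. Others use a disturbance bound and reachable sets to find a safe sampling instant [4], [5], for example a lower bound on the next event of a given trigger [6]. Following the use of dynamic variables in ETC [7], Hertneck and Allgöwer [8] equipped STC with an internal state. They give two variants for nonlinear plants. One needs no disturbance bound and guarantees ISS. The other uses a bound and may sample less often. Their simulations show large savings, while the sampling interval that they guarantee is that of a periodic fall-back strategy.

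This leaves two basic questions. Can memory replace monitoring? Can it replace knowledge of the disturbance bound? Both concern the best possible mechanisms, so they cannot be settled by analyzing one design.

The closest result on such limits is due to Antunes and Hespanha [9]. Under regularity assumptions, ETC cannot improve both the $\ell_2$ gain and the worst-case average rate of optimal periodic control. That result concerns energy gains, whereas ISS and constraint satisfaction concern peaks. For peak constraints, fixed schedules are optimized in [10]. The worst-case average interval of unperturbed STC is optimized in [11]. We know of no published plant-independent bound on the loss of optimal STC against optimal ETC in peak gain.

This article answers both questions for linear plants, in the communication architecture of [9]. The contributions are as follows.

(1) We convert every event-triggered controller into a dynamic self-triggered mechanism. It retains a fraction $\theta$ of the average interval and increases the peak gain by a factor of at most $(1+\theta)/(1-\theta)$. The factor does not depend on the plant, its order or the norms.

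(2) We show that no plant-independent factor smaller than $1/(5(1-\theta))$ is possible. At equal rates, the advantage of ETC is unbounded. The plants used for this are of very high order and have polyhedral norms.

(3) For stabilizable plants, we remove the disturbance bound at an arbitrarily small loss in gain and average interval, and obtain exponential ISS.

(4) We extend the upper bound to the small-signal gain of nonlinear plants with stabilizable linearization. A polynomial plant of order three shows that it fails for disturbances of fixed size.

These results do not contain those of [8], which treats zero-order hold and gives explicit designs for nonlinear plants.

Section II describes the setup. Section III presents the conversion and its optimality. Section IV removes the disturbance bound, and Section V treats nonlinear plants. Section VI gives two examples, and Section VII concludes. The main proofs are in the Appendix.

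*Notation and definitions.* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Time intervals are sets of integers. A *word* is a finite sequence of disturbance values. A word or an infinite sequence is *admissible* if all its entries have norm at most one. Expectation is denoted by $\mathbb E$.

## II. Setup

### A. Plant and triggering mechanisms

We consider the plant
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad t\in\mathbb N_0, \tag{1}$$
with $x_0=0$ unless stated otherwise. The disturbance is measured in an arbitrary norm $|\cdot|$, and the pair $z_t=(x_t,u_t)$ in an arbitrary norm $\|\cdot\|$. A known disturbance bound is normalized to one.

The controller is located at the actuator and may change the input at every step. The resource to be saved is the number of transmissions from the sensor. Time $0$ is always a sampling instant.

**Definition 1.** An *event-triggered controller* decides whether $t\ge1$ is a sampling instant by an arbitrary function of $(w_0,\dots,w_{t-1})$. Its input $u_t$ is an arbitrary function of $t$ and $(w_0,\dots,w_{\tau-1})$, where $\tau\le t$ is the latest sampling instant.

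The sensor thus knows the entire past and may transmit all of it. The definition includes static and dynamic trigger rules, as well as controllers that infer information from the absence of a transmission.

**Definition 2.** A *dynamic self-triggered mechanism* receives only $x_{t_j}$ at its sampling instant $t_j$. From this sample and an internal variable that stores past information, it computes the next instant $t_{j+1}\in\{t_j+1,t_j+2,\dots\}\cup\{\infty\}$ and the inputs on $[t_j,t_{j+1})$.

Every self-triggered mechanism is also an event-triggered controller.

### B. Performance measures and problem statement

Let $N_t(w)$ be the number of sampling instants in $[1,t]$ under the disturbance $w$.

**Definition 3.** The *gain* of a controller is the supremum of $\|z_t\|$ over all $t$ and all admissible $w$. The controller has *average interval at least* $T>0$ if
$$\limsup_{t\to\infty}\frac{N_t(w)}{t}\le\frac1T \tag{2}$$
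for every admissible $w$.

Let $G_{\rm ET}(T)$ and $G_{\rm ST}(T)$ be the infima of the gains of event-triggered controllers and of self-triggered mechanisms with average interval at least $T$. Then $G_{\rm ET}(T)\le G_{\rm ST}(T)$. Our goal is to determine the *price of self-triggering*
$$\Pi(\theta):=\sup\frac{G_{\rm ST}(\theta T)}{G_{\rm ET}(T)},\qquad \theta\in(0,1].$$
The supremum is over all plants (1), all norms and all $T$ with $0<G_{\rm ET}(T)<\infty$.

## III. Replacing monitoring by a dynamic variable

### A. A general conversion from ETC to STC

Fix an event-triggered controller $\pi$. For an admissible sequence $\omega$, let $Z(\omega)$ be the closed-loop trajectory $(z_t)$ of $\pi$. For an admissible word $\omega$ of length $s$, let $X(\omega)$ be the state at time $s$. Define
$$r(\omega):=\min\{t>s:\ \pi\text{ samples at }t\text{ for some admissible continuation of }\omega\},$$
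with $\min\emptyset=\infty$.

The natural way to emulate $\pi$ is to sample at the earliest possible event $r(\omega)$, in the spirit of [6]. Applied to a single run of $\pi$, this can be very wasteful. A disturbance may keep the run just below its trigger threshold. Then $\pi$ never transmits, while the emulation samples at every step.

We avoid this by simulating a weighted population of runs. In each interval, the runs that are sure to remain silent longest absorb the unknown real disturbance. The other runs are given a known virtual disturbance that forces them to transmit. Each real sample is thereby matched by transmissions of $\pi$ in a fixed fraction of the population. One further run cancels the virtual disturbances.

The dynamic variable at $t_j$ consists of a finitely supported probability distribution on admissible words $\omega$ of length $t_j$, and one admissible word $v$ of the same length. Initially all words are empty.

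**Algorithm 1** (one interval, with parameter $\theta\in(0,1)$).

1. Set $t_{j+1}$ to the least $t\in\mathbb N\cup\{\infty\}$ with $\mathbb P(r(\omega)\le t)\ge\theta$.
2. Divide the population into a *forced* group of weight $\theta$, in which $r(\omega)\le t_{j+1}$, and an *absorbing* group of weight $1-\theta$, in which $r(\omega)\ge t_{j+1}$. A word with $r(\omega)=t_{j+1}$ may be split between the groups.
3. Extend each forced word over $[t_j,t_{j+1})$ by an admissible continuation for which $\pi$ samples at $r(\omega)$. Use zeros if $r(\omega)=\infty$. Extend $v$ by the mean of these continuations within the forced group.
4. On $[t_j,t_{j+1})$, apply the input component of
$$Y:=\frac{\mathbb E\,Z(\omega)-\theta Z(v)}{1-\theta}. \tag{3}$$
This input does not depend on how the absorbing words are continued.
5. If $t_{j+1}<\infty$, measure $x_{t_{j+1}}$. Extend all absorbing words by one admissible word that is consistent with $x_{t_j}$, $x_{t_{j+1}}$ and the applied inputs.

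**Theorem 1.** Consider any plant (1) and any $\theta\in(0,1)$. Let $\pi$ be an event-triggered controller with gain $\gamma$ and average interval at least $T$. Then Algorithm 1 is a self-triggered mechanism with gain at most $\frac{1+\theta}{1-\theta}\gamma$ and average interval at least $\theta T$. Consequently,
$$G_{\rm ST}(\theta T)\le\frac{1+\theta}{1-\theta}\,G_{\rm ET}(T).$$
Suppose in addition that, for all admissible disturbances, $\pi$ samples at most $b+\ell/T$ times in any $\ell$ consecutive steps. Then Algorithm 1 samples at most $1+(b+\ell/T)/\theta$ times in any $\ell$ consecutive steps.

*Proof.* See Appendix A.

**Remark 1.** The choice $\theta=1/2$ doubles the rate and triples the gain. For small $\theta$, the gain of $\pi$ is almost preserved. For $\theta$ near one, its rate is almost preserved. The last statement of the theorem shows that finite-time traffic limits carry over as well.

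**Remark 2.** At most one word has to be split per interval, so the population has at most $j+1$ members at $t_j$. The memory is not bounded, however, and evaluating $r(\omega)$ is a reachability problem for $\pi$.

### B. Optimality of the trade-off

One might expect that the blow-up as $\theta\to1$ is a defect of Algorithm 1. The next result shows that every self-triggered mechanism suffers from it.

**Theorem 2.** Let $\theta\in(0,1]$ and $\varepsilon>0$, and let $L\in\mathbb N$ satisfy $L(1-\theta)<1$. There exist a plant (1) with nilpotent $A$, polyhedral norms and a number $T$ such that
$$G_{\rm ET}(T)\le4+\varepsilon\qquad\text{and}\qquad G_{\rm ST}(\theta T)\ge L.$$

*Proof.* See Appendix B.

In the plant of the proof, each disturbance channel has its own deadline for being cancelled. Missed deadlines add up only if they form a chain in time. A self-triggered mechanism fixes its next sampling instant in advance, so the disturbance can build a chain along the sampling intervals. An event-triggered sensor first sees which deadlines were chosen. It then shifts its transmission slightly and breaks the chain. The use of a norm that sums along chains is borrowed from James's tree space [12].

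**Corollary 1.** For all $\theta\in(0,1)$,
$$\frac{1}{5(1-\theta)}\le\Pi(\theta)\le\frac{1+\theta}{1-\theta}.$$
Moreover, $\Pi(1)=\infty$.

*Proof.* The upper bound is Theorem 1. Theorem 2 with $L=\lceil1/(1-\theta)\rceil-1$ gives $\Pi(\theta)\ge\theta/(4(1-\theta))$. The scalar plant $x_{t+1}=w_t$ with the maximum norm gives $\Pi(\theta)\ge1$. Now use $\max\{1-\theta,\theta/4\}\ge1/5$. For $\theta=1$, every $L$ is allowed in Theorem 2. ∎

## IV. Removing the disturbance bound

Algorithm 1 uses the disturbance bound to compute $r(\omega)$. In this respect it corresponds to the second variant of [8]. We now show that a mechanism of the first kind, which knows no bound, can perform essentially as well.

When every step is sampled, the bound can be removed by scaling an invariant set [13], [14]. Under a sampling budget there is an additional difficulty. A disturbance larger than expected may arrive during a long interval, and the resulting state need not lie on a scaled trajectory of the given mechanism.

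We use a scalar dynamic variable $\eta$ that tracks the observed disturbance level and forgets it slowly. When the level is exceeded, the mechanism samples at every step for a fixed time and returns gradually to a scaled trajectory. Such episodes are rare for every bounded disturbance.

**Theorem 3.** Let $(A,B)$ be stabilizable, $0<T'<T$ and $\gamma'>G_{\rm ST}(T)$. There exist a dynamic self-triggered mechanism with a fixed initialization, a constant $c>0$ and $\lambda\in(0,1)$ such that
$$\|z_t\|\le c\lambda^t\|(x_0,0)\|+\gamma'\max_{0\le s<t}\lambda^{t-s}|w_s| \tag{4}$$
for all initial states, all disturbances and all $t$. The empty maximum is zero. For every initial state and every bounded disturbance, whatever its size, the mechanism satisfies (2) with $T'$ in place of $T$.

*Proof.* See Appendix C.

Theorems 1 and 3 together answer the two questions of the introduction.

**Corollary 2.** Let $(A,B)$ be stabilizable and $\theta\in(0,1)$. Suppose that an event-triggered controller, which may use the disturbance bound, has gain $\gamma$ and average interval at least $T$. For every $T'\in(0,\theta T)$ and $\gamma'>\frac{1+\theta}{1-\theta}\gamma$, there is a dynamic self-triggered mechanism that uses no disturbance bound, satisfies (4), and has average interval at least $T'$ for all bounded disturbances.

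**Remark 3.** The rate guarantee of Theorem 3 is asymptotic. The number of extra samples during transients depends on the range of disturbance levels encountered.

## V. Local results for nonlinear plants

Definitions 1–3 apply without change to $x_{t+1}=f(x_t,u_t,w_t)$. For $b>0$, let $G^b_{\rm ET}$ and $G^b_{\rm ST}$ be the optimal gains for the scaled map
$$f_b(x,u,w):=f(bx,bu,bw)/b.$$
They are the optimal peaks of the original plant under disturbances bounded by $b$, divided by $b$.

**Theorem 4.** Let $f$ vanish and be differentiable at the origin, with partial derivatives $A,B,E$, and let $(A,B)$ be stabilizable. For $\theta\in(0,1)$ and $0<T'<\theta T$,
$$\limsup_{b\to0}G^b_{\rm ST}(T')\le\frac{1+\theta}{1-\theta}\liminf_{b\to0}G^b_{\rm ET}(T).$$

*Proof.* See Appendix D.

## VI. Examples

### A. Example 1

Monitoring already helps for a small linear plant. Let $w_t=(a_t,b_t)$ with $|w_t|=|a_t|+|b_t|$, and let
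$$x_t=(a_{t-1},a_{t-2},a_{t-3},b_{t-1},y_t),\qquad y_{t+1}=b_{t-1}+u_t.$$
Let $\|z_t\|$ be the larger of the maximum norm of $z_t$ and $|a_{t-3}|+|y_t|$.

Fix $T>1$. An event-triggered controller samples at $t$ if $|a_{t-2}|+|b_{t-1}|>T$ and then applies $u_t=-b_{t-1}$. Otherwise it applies zero. Its gain is at most $T$. The trigger quantity has time average at most one, so the average interval is at least $T$.

A self-triggered mechanism with average interval at least $T$ skips some $t\ge2$ under $w\equiv(1,0)$. Its input $u_t$ is fixed before $w_{t-1}$ is observed. Replacing $w_{t-1}$ by $(0,\pm1)$ gives $\|z_{t+1}\|\ge2$ for one of the signs. Hence $G_{\rm ET}(T)\le T$ and $G_{\rm ST}(T)\ge2$.

### B. Example 2

Theorem 1 has no counterpart for general nonlinear plants. For $k,T>1$ and $\epsilon=1/(k^2T)$, consider
$$a_{t+1}=(1-q_t)w_t,\qquad b_{t+1}=(1-\epsilon)q_t,\qquad y_{t+1}=k(a_t+u_t),$$
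where $q_t:=b_t+a_t^2$. The state is $(a,b,y)$, and we use the maximum norm. Induction gives $q_t\in[0,1]$. Since $a_s^2=q_s-(1-\epsilon)q_{s-1}$, we have $\sum_{s\le t}a_s^2\le1+\epsilon t$.

An event-triggered controller samples when $|a_t|>1/k$ and then applies $u_t=-a_t$. Otherwise it applies zero. Its gain is at most one, and its rate is at most $k^2\epsilon=1/T$.

A self-triggered mechanism with average interval at least $T'>1$ skips some time $t$ under $w\equiv0$. The pulse $w_{t-1}=\pm1$ then gives $|y_{t+1}|\ge k$ for one of the signs. Thus $G_{\rm ET}(T)\le1$, while $G_{\rm ST}(T')\ge k$ for every $T'>1$. Both $k$ and $T$ are arbitrary.

## VII. Conclusion

For linear plants with state measurements and freely varying inputs, memory can replace monitoring in the worst case. Retaining a fraction $\theta$ of the average interval costs at most a factor of order $1/(1-\theta)$ in peak gain, and this order cannot be improved uniformly over plants and norms. For stabilizable plants, memory also replaces the disturbance bound at an arbitrarily small asymptotic cost.

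We have not determined $\Pi(\theta)$ exactly. We also do not know the best factor for Euclidean norms or for plants of a given order. Zero-order hold, noisy output measurements and implementations with bounded memory are not covered.

## References

[1] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE Conf. Decision and Control*, 2012, pp. 3270–3285.

[2] M. Mazo Jr., A. Anta, and P. Tabuada, "An ISS self-triggered implementation of linear controllers," *Automatica*, vol. 46, 2010.

[3] X. Wang and M. D. Lemmon, "Self-triggering under state-independent disturbances," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] F. D. Brunner, W. P. M. H. Heemels, and F. Allgöwer, "Event-triggered and self-triggered control for linear systems based on reachable sets," *Automatica*, vol. 101, 2019.

[5] Y. Gao, P. Yu, D. V. Dimarogonas, K. H. Johansson, and L. Xie, "Robust self-triggered control for time-varying and uncertain constrained systems via reachability analysis," *Automatica*, vol. 107, pp. 574–581, 2019.

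[6] G. de A. Gleizer and M. Mazo Jr., "Self-triggered output-feedback control of LTI systems subject to disturbances and noise," arXiv:2007.02703, 2020.

[7] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[8] M. Hertneck and F. Allgöwer, "Robust dynamic self-triggered control for nonlinear systems using hybrid Lyapunov functions," arXiv:2111.04347, 2021.

[9] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[10] A. Aspeel, K. Rutledge, R. M. Jungers, B. Macq, and N. Özay, "Optimal control for linear networked control systems with information transmission constraints," arXiv:2109.10666, 2021.

[11] G. de A. Gleizer, K. Madnani, and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110, 2021.

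[12] R. C. James, "A separable somewhat reflexive Banach space with nonseparable dual," *Bull. Amer. Math. Soc.*, vol. 80, 1974.

[13] F. Blanchini and M. Sznaier, "Persistent disturbance rejection via static-state feedback," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[14] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[15] E. Novak, "On the power of adaption," *J. Complexity*, vol. 12, 1996.

## Appendix: Proofs of main results

### A. Proof of Theorem 1

Fix an admissible real disturbance $w$.

*The mechanism is self-triggered.* The population has finite support, so Step 1 gives
$$\mathbb P(r<t_{j+1})<\theta\le\mathbb P(r\le t_{j+1}).$$
The division in Step 2 therefore exists. The extension of $v$ is admissible because the unit ball is convex.

The forced words and $v$ are fixed on the whole interval at time $t_j$, and hence so are their inputs. For an absorbing word, $\pi$ does not sample in $(t_j,t_{j+1})$ under any admissible continuation. By Definition 1, its inputs on $[t_j,t_{j+1})$ do not depend on the continuation. Thus Step 4 uses only information available at $t_j$. The word required in Step 5 exists, since the real disturbance is one candidate.

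*Gain.* We show by induction that
$$x_{t_j}=\frac{\mathbb E X(\omega)-\theta X(v)}{1-\theta}. \tag{5}$$
This holds at $t_0=0$. Suppose it holds at $t_j$. Let $Y(n)$ denote (3) when all absorbing words are continued by an admissible $n$, and let $\bar v$ be the mean continuation from Step 3.

By linearity, $Y(n)$ is a trajectory of (1) on the interval. It starts at $x_{t_j}$ by (5), and its input is the applied one. Its disturbance is
$$\frac{(1-\theta)n+\theta\bar v-\theta\bar v}{1-\theta}=n.$$
The real trajectory is therefore $Y(n)$ with $n$ equal to the real disturbance. Every trajectory on the right of (3) is a run of $\pi$ under an admissible disturbance. Hence
$$\|z_t\|\le\frac{1+\theta}{1-\theta}\gamma\qquad\text{on }[t_j,t_{j+1}).$$
The word chosen in Step 5 gives the same terminal state as the real disturbance. So (5) holds at $t_{j+1}$.

*Rate.* For the fixed $w$, the instants $t_j$ are deterministic. The successive splittings and extensions define a probability law on admissible infinite sequences $\omega$. If the last interval is infinite, continue the absorbing words by zeros.

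For each finite interval, $\pi$ samples in $(t_j,t_{j+1}]$ with probability at least $\theta$, because it does so for every forced word. Let $N^{\rm ST}_t$ and $N^\pi_t(\omega)$ count the sampling instants of Algorithm 1 and of $\pi$. Then
$$\theta N_t^{\rm ST}\le\mathbb E\,N^\pi_t(\omega).$$
Since $0\le N^\pi_t/t\le1$, the reverse Fatou lemma gives
$$\theta\limsup_{t\to\infty}\frac{N_t^{\rm ST}}t\le\mathbb E\limsup_{t\to\infty}\frac{N^\pi_t(\omega)}t\le\frac1T.$$

Finally, a window of $\ell$ steps that contains $k$ instants $t_j$ contains $k-1$ complete intervals $(t_j,t_{j+1}]$. Under the additional assumption, the same argument gives $\theta(k-1)\le b+\ell/T$. ∎

### B. Proof of Theorem 2

*1) Parameters.* Let $Q=\lceil L/\varepsilon\rceil$ and $R=L+1$. Define functions $\varphi_r:\mathbb N_0\to\mathbb N_0$ recursively, starting from $\varphi_0(p)=p$. Given $\varphi_r$ and $p$, set
$$c_0=p,\qquad c_{i+1}=\varphi_r(c_i)+1,\qquad \varphi_{r+1}(p)=c_{Q(p+1)}.$$
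By induction, $\varphi_r(p)\ge p$. The interval $[p,\varphi_{r+1}(p)]$ contains the $Q(p+1)$ disjoint *cells*
$$[c_i,\varphi_r(c_i)],\qquad 0\le i<Q(p+1).$$

Let $\Delta=\varphi_R(0)$. Since $L\theta>L-1$, we can choose an integer $D\ge2\Delta+2$ such that $T:=D-\Delta$ satisfies
$$L\theta T>(L-1)D+1. \tag{6}$$

*2) The plant.* The vectors $w_t$, $u_t$ and an auxiliary signal $y_t$ have components indexed by $g=2,\dots,D+1$. The disturbance norm is $|w|=\sum_g|w^g|$, and
$$y_t^g=w^g_{t+1-g}+u^g_t.$$
The state $x_t$ stores $w_{t-1},\dots,w_{t-D}$ and $y_{t-1},\dots,y_{t-LD}$. All signals are zero at negative times. This is a plant (1) with nilpotent $A$.

An *item* is a pair of times $(s,s')$ with $2\le s'-s\le D+1$. Its *mass* is $|w_s^{s'-s}|$, and its *residual* is
$$|y_{s'-1}^{s'-s}|=|w_s^{s'-s}+u_{s'-1}^{s'-s}|.$$
For admissible $w$, the items with a common start $s$ have total mass at most one.

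A *chain* is a sequence $s_0<\dots<s_L$ with
$$s_{i+1}-s_i\le D\quad\text{for all }i,\qquad s_L-s_0\ge(L-1)D+2.$$
Any $m$ consecutive steps of a chain span at least $(m-1)D+2$. In particular, each step $(s_i,s_{i+1})$ is an item. The *load* of the chain is the sum of the residuals of these $L$ items.

Define $\|z_t\|$ as the largest of three quantities:

- the maximum norm of $z_t$;
- $L|y_{t-1}^{D+1}|$;
- the largest load of a chain with $s_L=t$.

This is a time-independent polyhedral norm of $z_t$.

*3) Lower bound for STC.* Take a self-triggered mechanism with average interval at least $\theta T$. At each $t_j$, let $g=\min\{t_{j+1}-t_j,D+1\}$. If $g\ge2$, choose $w_{t_j}$ as plus or minus the unit vector of component $g$. The input $u_{t_j+g-1}$ is already fixed, so the sign can be chosen to give the item $(t_j,t_j+g)$ a residual of at least one. Set all other disturbance values to zero.

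If some interval exceeds $D$, the second quantity in the norm reaches $L$. Otherwise, (2) gives $\liminf t_j/j\ge\theta T$. By (6), some $L$ consecutive intervals then span at least $(L-1)D+2$. They form a chain with load at least $L$. Hence $G_{\rm ST}(\theta T)\ge L$.

*4) The event-triggered controller.* The controller applies $u_t^g=-w^g_{t+1-g}$ if this value has been transmitted, and zero otherwise. An item with $s\ge0$ has residual zero unless it lies between two consecutive sampling instants, endpoints included. In that case we call it *late*, and its residual equals its mass.

Sampling proceeds in consecutive rounds of $R$ intervals. We index the sampling instants of a round as
$$t_k=t_0+kD-p_k,\qquad k=0,\dots,R,$$
where $p_0=0$. Given $p_k$ with $k<R$, the sensor chooses $p_{k+1}$ as follows.

It considers the items that start in $[t_k,t_k+p_k]$, whose total mass is at most $p_k+1$. It assigns to such an item $(s,s')$ the *position* $t_0+(k+1)D-s'$. The interval
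$$I_k:=[p_k,\varphi_{R-k}(p_k)]$$
contains $Q(p_k+1)$ disjoint cells. In at least one of them, the considered items have total mass at most $1/Q$. The sensor takes the left endpoint of the first such cell as $p_{k+1}$. This cell is then $I_{k+1}$.

The intervals $I_k$ are nested and $I_0=[0,\Delta]$. Hence $0=p_0\le\dots\le p_R\le\Delta$, and $p_{k'}\in I_k$ for $k'\ge k$. Every sampling interval has length in $[D-\Delta,D]$, so the average interval is at least $T$. The choice of $p_{k+1}$ is known at time $t_k+p_k+1<t_k+D-\Delta$. The rule is therefore causal.

*5) Upper bound for ETC.* The maximum norm of $z_t$ is at most one. No item of length $D+1$ is late. It remains to bound the load of a chain.

Consider two late items $(s_i,s_{i+1})$ and $(s_{i'},s_{i'+1})$ of the chain, with $i<i'$. Suppose they lie in the intervals $[t_k,t_{k+1}]$ and $[t_{k'},t_{k'+1}]$ of the same round. Then
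$$(i'-i)D+2\le s_{i'+1}-s_i\le t_{k'+1}-t_k\le(k'-k+1)D,$$
so $k'-k\ge i'-i\ge1$. It follows that
$$s_{i'}-s_{i+1}\le(i'-i-1)D\le(k'-k-1)D=t_{k'}-t_{k+1}+p_{k'}-p_{k+1}.$$
Equivalently,
$$(s_{i'}-t_{k'})+(t_{k+1}-s_{i+1})\le p_{k'}-p_{k+1}. \tag{7}$$

Both terms on the left of (7) are nonnegative. This has two consequences:

- The later item starts in $[t_{k'},t_{k'}+p_{k'}]$.
- The earlier item has position $p_{k+1}+(t_{k+1}-s_{i+1})$, which lies in $[p_{k+1},p_{k'}]\subseteq I_{k+1}$.

Now take a late item of the chain that has both an earlier and a later late item of the chain in its round. By the first consequence, it is among the items considered by the sensor in its interval. By the second, its position lies in the chosen cell. Its mass is therefore at most $1/Q$. In each round, only the first and the last late item of the chain can have larger mass, and their masses are at most one.

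A round lasts at least $RD-\Delta>LD$ steps, while a chain spans at most $LD$. The late items of a chain thus lie in at most two rounds. Its load is at most $4+L/Q\le4+\varepsilon$. ∎

### C. Proof of Theorem 3

Choose a self-triggered mechanism $\pi$ with gain $\gamma<\gamma'$ and average interval at least $T$. Choose $K$ such that $F=A+BK$ is Schur. With the state norm $|x|_0:=\min_u\|(x,u)\|$, there are $c>0$ and $\lambda_0\in(0,1)$ such that
$$\|(F^te,KF^te)\|\le c\lambda_0^t|e|_0\qquad\text{for all }e\text{ and }t.$$

*1) An invariant set.* Let $\mathcal K$ be the convex hull of the states $\pm X(\omega)$ of $\pi$, over all admissible words $\omega$. Every $y\in\mathcal K$ has an input $\kappa(y)$ with
$$\|(y,\kappa(y))\|\le\gamma,\qquad Ay+B\kappa(y)+En\in\mathcal K\quad\text{for all }|n|\le1. \tag{8}$$
For $y=X(\omega)$, the input of $\pi$ has this property. The property is preserved under sign changes and convex combinations.

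*2) The mechanism.* Fix $\varepsilon>0$, $M,P\in\mathbb N$ and $\lambda\in(\lambda_0,1)$. At $t_j$, the mechanism stores a level $\eta\ge0$, an admissible word $\omega$ of length $t_j$, a weight $\mu\in\{0,1/M,\dots,1\}$, a state $y\in\mathcal K$ and a remainder $e$. These satisfy
$$x_{t_j}=\eta\big((1-\mu)X(\omega)+\mu y\big)+e. \tag{9}$$
Initially $\eta=\mu=0$, $y=0$ and $e=x_0$.

If $\mu>0$, set $t_{j+1}=t_j+1$. If $\mu=0$, let $t_{j+1}$ be the earlier of $t_j+P$ and the next sampling instant of $\pi$. The latter is determined by $\omega$, because $\pi$ is self-triggered. In both cases, the inputs of $\pi$ on the interval are determined by $\omega$.

Let $\zeta(n)$ be the trajectory on this interval with initial state $(1-\mu)X(\omega)+\mu y$ and disturbance $n$. Its input is $1-\mu$ times that of $\pi$, plus $\mu\kappa(y)$. For admissible $n$, convexity and (8) show that $\|\zeta_t(n)\|\le\gamma$ and that its terminal state lies in $\mathcal K$.

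The mechanism applies $\eta$ times the input of $\zeta$, plus $KF^{t-t_j}e$. Write the real trajectory as
$$z_t=\bar z_t+(F^{t-t_j}e,KF^{t-t_j}e).$$
Let $\eta'\ge\eta$ be a positive number that bounds the disturbance on the interval. Comparing initial states, inputs and disturbances gives
$$\bar z=\frac{\eta'+\eta}{2}\,\zeta(w/\eta')-\frac{\eta'-\eta}{2}\,\zeta(-w/\eta'). \tag{10}$$
This symmetrization is a standard device in the theory of adaptive information; see [15]. It shows that the terminal state of $\bar z$ lies in $\eta'\mathcal K$. By causality, it also gives
$$\|\bar z_t\|\le\gamma\max\Big\{\eta,\max_{t_j\le s<t}|w_s|\Big\}. \tag{11}$$

At $t_{j+1}$, find a word $\tilde w$ of least peak norm $b$ that is consistent with the new sample. Update as follows.

- If $b\le\eta$, set $\eta'=\eta$ and $n=\tilde w/\eta$, with $n=0$ if $\eta=0$. Extend $\omega$ by $n$. If $\mu>0$, replace $y$ by $Ay+B\kappa(y)+En$ and decrease $\mu$ by $1/M$.
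- If $b>\eta$, perform a *reset*. Set $\eta'=(1+\varepsilon)b$ and $\mu=1$, and extend $\omega$ by zeros. Let $y$ be the terminal state of $\bar z$ divided by $\eta'$. Applying (10) to $\tilde w$ shows that $y\in\mathcal K$.

In both cases, the new level is $\lambda^{t_{j+1}-t_j}\eta'$, and the new remainder is defined by (9). It differs from $F^{t_{j+1}-t_j}e$ only because of the change in $\mu$ and the discount of the level. Since $|\cdot|_0\le\gamma$ on $\mathcal K$, this difference $d_{j+1}$ satisfies
$$|d_{j+1}|_0\le\gamma\eta'\,(2/M+1-\lambda^P). \tag{12}$$

*3) Gain.* Put $W_t=\max_{s<t}\lambda^{t-s}|w_s|$. The number $b$ is at most the true peak on its interval. By induction, the level at $t_j$ is at most $(1+\varepsilon)W_{t_j}$. Intervals have length at most $P$, so
$$\eta'\le(1+\varepsilon)\lambda^{-P}W_{t_{j+1}},$$
and the right side of (11) is at most $\gamma(1+\varepsilon)\lambda^{-P}W_t$.

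The remainder at time $t$ equals $F^tx_0+\sum_{1\le i,\;t_i\le t}F^{t-t_i}d_i$. Using (12) and $W_{t_i}\le\lambda^{-(t-t_i)}W_t$, we obtain
$$\|z_t\|\le c\lambda_0^t|x_0|_0+\gamma(1+\varepsilon)\lambda^{-P}\left(1+\frac{c\,(2/M+1-\lambda^P)}{1-\lambda_0/\lambda}\right)W_t. \tag{13}$$

*4) Rate.* Let $w$ be bounded. After the first reset, $\ln\eta$ is finite. Each further reset increases it by at least $\ln(1+\varepsilon)$. Discounting decreases it by $\ln(1/\lambda)$ per step, and it is bounded above. The number of resets up to time $t$ is therefore at most
$$t\,\frac{\ln(1/\lambda)}{\ln(1+\varepsilon)}+O(1).$$

Each reset causes at most $M$ intervals with $\mu>0$. Every other interval has length $P$ or ends at a sampling instant of the single run of $\pi$ driven by the admissible sequence $\omega$. Hence
$$\limsup_{t\to\infty}\frac{N_t}{t}\le\frac1T+\frac1P+\frac{M\ln(1/\lambda)}{\ln(1+\varepsilon)}. \tag{14}$$

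First choose $\varepsilon$ small and $M,P$ large, and then choose $\lambda$ close to one. The coefficient of $W_t$ in (13) is then at most $\gamma'$, and the right side of (14) is at most $1/T'$. ∎

### D. Proof of Theorem 4

Let $\gamma$ exceed the lower limit on the right, which we may assume finite. Choose $K$ such that $F=A+BK$ is Schur. Choose $P\in\mathbb N$ so large that, with $1/T_1:=1/T+1/P$,
$$\frac1{\theta T_1}+\frac1P\le\frac1{T'}.$$
By differentiability, $f_b(x,u,w)=Ax+Bu+Ew+o(1)$ as $b\to0$, uniformly on bounded sets.

*1) From nonlinear ETC to linear ETC.* For arbitrarily small $b$, there is an event-triggered controller for $f_b$ with gain at most $\gamma$ and average interval at least $T$. Simulate its closed loop with the disturbance that acts on the linear plant (1). Sample at its sampling instants and at all multiples of $P$.

Let $e_t$ be the linear state minus the simulated state. On $[kP,(k+1)P)$, apply the simulated input plus $KF^{t-kP}e_{kP}$. This is allowed by Definition 1. The simulated trajectory is bounded by $\gamma$, so
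$$e_{(k+1)P}=F^Pe_{kP}+o(1)$$
uniformly in $k$ and $w$. Hence $e_t$ and the added input are uniformly $o(1)$. Letting $b\to0$ gives $G_{\rm ET}(T_1)\le\gamma$ for the linear plant.

By Theorem 1, for any $\gamma'>\frac{1+\theta}{1-\theta}\gamma$, the linear plant has a self-triggered mechanism $\pi$ with gain at most $\gamma'$ and average interval at least $\theta T_1$.

*2) From linear STC to nonlinear STC.* For the plant $f_b$, maintain an admissible word $\omega$ and the error $e_j=x_{t_j}-X(\omega)$, where $X$ refers to $\pi$ and $e_0=0$. Sample at the instants of $\pi$ and at all multiples of $P$. The rate is then at most $1/T'$.

On $[t_j,t_{j+1})$, apply the input of $\pi$ plus $KF^{t-t_j}e_j$. At $t_{j+1}$, extend $\omega$ by an admissible word that minimizes the norm of
$$e_{j+1}-F^{t_{j+1}-t_j}e_j.$$
The minimum exists, because this vector is affine in the extension.

Suppose that $\|z_s\|\le\gamma'+1$ for all $s<t$. Intervals have length at most $P$, and the real disturbance is a candidate in each minimization. All minima up to time $t$ are therefore uniformly $o(1)$. Since $F$ is Schur, the errors $e_j$ are uniformly $o(1)$ as well.

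On the current interval, compare $z_t$ with the run of $\pi$ in which $\omega$ is continued by the real disturbance. This gives $\|z_t\|\le\gamma'+o(1)$, uniformly in $t$ and $w$. For small $b$ the right side is at most $\gamma'+1$, so the estimate holds for all $t$ by induction.

Thus $\limsup_{b\to0}G^b_{\rm ST}(T')\le\gamma'$. The claim follows by letting $\gamma'$ and $\gamma$ decrease to their lower bounds. ∎
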